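# An elementary proof of oracle efficiency for the spline estimator of the mean of repeated functional data

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62G08; secondary 62G20, 60F17

**Keywords:** B-spline; Confidence band; Functional data; Oracle efficiency; Repeated measures

## Abstract

Cao and Wang (2018) derived simultaneous confidence bands for the mean of densely and repeatedly observed curves from one theorem. It says that the average of the true curves has a Gaussian limit in the supremum norm, and that the spline estimator is uniformly within $o_P(n^{-1/2})$ of this average. We give a short proof that needs no strong approximation, entropy bound or spline approximation theorem. We work under their assumptions, with independent measurement errors and a moment bound that is uniform over the grid. The first assertion always holds. The second can fail when knots are very numerous and errors are heavy-tailed, and we show that it holds exactly when the largest error is negligible in an explicit sense. This condition is automatic if the number of knots is $O(n)$, which includes the choice they recommend.

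## 1. Introduction

Many instruments now record a whole curve each time a subject is examined, and functional data analysis provides the methods for such records; see Ramsay and Silverman [15]. When subjects return for several visits, the curves of one subject are dependent, and inference on the mean function has to allow for this.

In this note we consider the simultaneous confidence band (SCB) that Cao and Wang [4] proposed for this situation. It rests on their Theorem 1, which compares a least squares spline estimator with the average of the unobserved true curves. Their proof follows Cao et al. [5]. It couples both the principal component scores and the measurement errors with Gaussian variables through the strong approximation theorem of Einmahl [10]. It also imports a bound on the inverse spline Gram matrix and a spline approximation theorem.

Related results have been obtained in other settings. Degras [7] proved a functional central limit theorem for the local linear estimator with Hölder sample paths and Gaussian errors, and remarked that heavier error tails call for more smoothing. Berger et al. [1] treated linear estimators with compactly supported weights, Hölder paths and sub-Gaussian errors, using Dudley's entropy bound and a functional central limit theorem. For errors with finitely many moments they return to Gaussian approximation. Cai and Hu [3] established oracle efficiency of the spline estimator under a random design, and Li and Yang [14] did so for functional time series. The approach of [1,7], in which the estimator is studied through its weights, is the closest to ours. Their theorems do not cover the present case, since spline weights are not locally supported and [4] assumes neither Hölder paths nor light tails.

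Our proof has three steps.

1. A geometric series shows that the spline weights decay exponentially. Taylor's formula then bounds the bias.
2. The Karhunen–Loève series converges absolutely in the supremum norm. The random curves are therefore handled by dominated convergence and the finite-dimensional central limit theorem.
3. One truncated exponential moment controls the measurement errors.

Apart from basic facts on weak convergence and the defining properties of B-splines, everything needed for these steps is proved below.

The third step also shows that Theorem 1 of [4] needs a correction. Its assumptions admit examples in which a single large error destroys the asymptotic equivalence and the band undercovers. We identify the missing condition and prove that it is necessary and sufficient. The theorem is thus proved in every case in which it is true, including all cases with $O(n)$ knots. Necessity uses one further textbook fact, Lévy's inequality.

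The individual devices are classical. Inverting a band matrix by polynomial approximation goes back to Demko [8] and Demko et al. [9], and the uniform stability of least squares splines is known from Huang [12]. The truncated exponential moment is the method of Fuk and Nagaev [11]. The truncation argument for weak convergence is that of Billingsley [2, Theorem 3.2], and the conditioning argument in Lemma A.5 is of the type used by Ylvisaker [16]. Our contribution is to combine them into a short proof and to find the exact condition.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. The assumptions and all proofs are in the Appendix.

## 2. The model and estimates

### 2.1. Repeated functional measurements

As in Section 3 of [4], each of $n$ subjects contributes a fixed number $m$ of curves. The observations are

$$Y_{ij\ell}=X_{ij}(\ell/N)+\varepsilon_{ij}(\ell/N),\qquad X_{ij}(s)=\mu(s)+\sum_{k=1}^{\kappa}\xi_{ijk}\phi_{jk}(s),\tag{1}$$

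where $1\le i\le n$, $1\le j\le m$, $1\le\ell\le N$, $s\in[0,1]$ and $\kappa\le\infty$. Subjects are iid. For fixed $(i,j)$, the scores $\xi_{ijk}$ are uncorrelated with mean 0 and variance 1. Different curves of one subject may be dependent.

The error vectors $(\varepsilon_{i1}(\ell/N),\dots,\varepsilon_{im}(\ell/N))$ have mean zero and covariance matrix $\Gamma(\ell/N)$. They are independent over $(i,\ell)$ and independent of the curves. We write

$$G_{jj'}(s,t)=\operatorname{cov}\{X_{1j}(s),X_{1j'}(t)\},\qquad \bar G=\frac1{m^2}\sum_{j,j'=1}^mG_{jj'},\qquad e_{i\ell}=\frac1m\sum_{j=1}^m\varepsilon_{ij}(\ell/N).$$

### 2.2. Spline estimators

Let $N_\mu$ equally spaced interior knots cut $[0,1]$ into cells of length $h=1/(N_\mu+1)$. Let $\mathcal H$ be the space of splines of order $p\ge1$ on these knots. The spline estimator and the infeasible estimator are

$$\hat\mu=\arg\min_{g\in\mathcal H}\sum_{i=1}^n\sum_{\ell=1}^N\Big\{\frac1m\sum_{j=1}^mY_{ij\ell}-g(\ell/N)\Big\}^2,\qquad \bar\mu=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^mX_{ij}.$$

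## 3. Simultaneous confidence bands

### 3.1. Asymptotic properties of the spline estimator

Let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]$. Let $\zeta$ be a centered Gaussian process with covariance $\bar G(s,t)\{\bar G(s,s)\bar G(t,t)\}^{-1/2}$. Denote by $Q_{1-\alpha}$ and $z_{1-\alpha}$ the $(1-\alpha)$-quantiles of $\|\zeta\|_\infty$ and of the standard normal law. Assumptions (A1)–(A5) are those of [4] and are listed in Appendix A.1.

**Theorem 1.** *Suppose that (A1)–(A5) hold.*

*(i) For every $\alpha\in(0,1)$,*

$$\Pr\Big\{\sup_{s\in[0,1]}\sqrt n\,|\bar\mu(s)-\mu(s)|\,\bar G(s,s)^{-1/2}\le Q_{1-\alpha}\Big\}\to1-\alpha,$$

*and for every $s\in[0,1]$,*

$$\Pr\big\{\sqrt n\,|\bar\mu(s)-\mu(s)|\,\bar G(s,s)^{-1/2}\le z_{1-\alpha/2}\big\}\to1-\alpha.$$

*(ii) One has $\sqrt n\,\|\hat\mu-\bar\mu\|_\infty=o_P(1)$ if and only if*

$$\max_{i\le n,\ \ell\le N}|e_{i\ell}|=o_P\big(\sqrt n\,N/N_\mu\big).\tag{2}$$

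*(iii) Condition (2) holds whenever $N_\mu=O(n^{\eta_2/2-1})$. In particular, it holds if $N_\mu=O(n)$ or if $\eta_2\ge2+2\theta$.*

The choice $N_\mu=\lfloor n^{1/(2p)}\ln n\rfloor$ recommended in [4] is covered by (iii).

**Corollary 1.** *Under (A1)–(A5) and (2), the band*

$$\hat\mu(s)\pm n^{-1/2}\bar G(s,s)^{1/2}Q_{1-\alpha},\qquad s\in[0,1],\tag{3}$$

*covers $\mu$ with probability tending to $1-\alpha$. With $z_{1-\alpha/2}$ in place of $Q_{1-\alpha}$, the same holds for the interval at each fixed $s$.*

In [4], the equivalence in (ii) is asserted under (A1)–(A5) alone. This is not correct.

**Proposition 1.** *There is a model satisfying (A1)–(A5) in which (2) fails and the coverage probability of (3) has limit superior at most $1/2$ for every $\alpha$.*

The gap in [4] is in the proof of their inequality (A.7). A bound of order $n^{1-\eta_2\beta}$, with $\beta<1/2$, is obtained for each grid point and then used for the maximum over all $N$ points. Inserting the union bound leads to the requirement $\eta_2>4+2\theta$, which to our recollection is the condition imposed in [5]. Part (iii) covers that case with half as many moments.

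### 3.2. The difference of two mean functions

Consider two independent samples from model (1), of sizes $n_1$ and $n_2$, marked by superscripts. Suppose that $n_1/n_2\to\tau\in(0,\infty)$ as $n_1\to\infty$. Put $G^*=\bar G^{(1)}+\tau\bar G^{(2)}$, and define $Q^*_{1-\alpha}$ as $Q_{1-\alpha}$ with $G^*$ in place of $\bar G$.

**Corollary 2.** *If each sample satisfies (A1)–(A5) and (2), then the band*

$$(\hat\mu^{(1)}-\hat\mu^{(2)})(s)\pm n_1^{-1/2}G^*(s,s)^{1/2}Q^*_{1-\alpha},\qquad s\in[0,1],$$

*covers $\mu^{(1)}-\mu^{(2)}$ with probability tending to $1-\alpha$.*

## 4. Conclusions

Oracle efficiency of the spline estimator follows from the decay of its weights, the summability of the principal components and one exponential moment. Under (A1)–(A5), the only obstruction is an error large enough to remain visible after averaging over $n$ subjects and about $N/N_\mu$ grid points. The bands above use the true covariance function. We have not revisited its estimation, which is a separate result in [4].

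## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, $i$, $k$, $\ell$ or $s$. All bounds are for sufficiently large $n$. We put

$$\delta=\frac1{Nh}=\frac{N_\mu+1}{N},$$

so that each cell contains about $1/\delta$ grid points.

### A.1. Assumptions

Let $C^{q,\nu}$ be the class of functions on $[0,1]$ whose $q$th derivative has finite $\nu$-Hölder seminorm $\|\cdot\|_{q,\nu}$.

- **(A1)** $\mu\in C^{p-1,1}$.
- **(A2)** The entries of $\Gamma$ lie in $C^{0,\nu}$ for some $\nu\in(0,1]$.
- **(A3)** $n^{1/(2p)}/N\to0$, and $N=O(n^\theta)$ for some $\theta>1/(2p)$. Also $N/N_\mu\to\infty$, $\sqrt n\,N_\mu^{-p}\to0$ and $(N_\mu/N)^{1/2}\ln n\to0$.
- **(A4)** $G_{jj'}(s,s)\ge C_G>0$ for all $j,j',s$. Each $\phi_{jk}$ lies in $C^{0,\nu}$, and $\sum_k\|\phi_{jk}\|_\infty<\infty$. For some integers $\kappa_n\uparrow\kappa$, one has $h^\nu\sum_{k\le\kappa_n}\|\phi_{jk}\|_{0,\nu}\to0$.
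- **(A5)** For some $\eta_1,\eta_2>4$, one has $E|\xi_{ijk}|^{\eta_1}<\infty$ and $E|\varepsilon_{ij}(\ell/N)|^{\eta_2}\le C$. If $\kappa=\infty$, the vectors $(\xi_{i1k},\dots,\xi_{imk})$ are iid over $(i,k)$.

In (A4) we have merged the conditions of [4] on the head and tail of $\sum_k\|\phi_{jk}\|_\infty$. The resulting condition also implies their summability of the eigenvalues. In (A5) we have made explicit that the bound on the error moments is uniform over the grid, as the proof in [4] also requires.

We shall not use (A2), the last sentence of (A4), or the conditions on the scores in (A5). From (A3) we need only

$$\sqrt n\,h^p\to0,\qquad\delta\ln^2n\to0,\qquad N=O(n^\theta).$$

### A.2. Error decomposition for the spline estimator

The least squares fit from $\mathcal H$ to values $f(1/N),\dots,f(N/N)$ is linear in those values. Write it as

$$\Pi f(s)=\sum_{\ell=1}^Nw_\ell(s)f(\ell/N).$$

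The operator $\Pi$ reproduces polynomials of degree less than $p$. Lemma A.4 below shows that it is well defined and that, for each fixed $q\ge0$,

$$c\delta\le\|w_\ell\|_\infty\le C\delta,\qquad\sum_{\ell=1}^N|w_\ell(s)|\,|s-\ell/N|^q\le Ch^q.\tag{A.1}$$

Define

$$Z_{n,jk}=\frac1{\sqrt n}\sum_{i=1}^n\xi_{ijk},\qquad W_n=\sqrt n(\bar\mu-\mu)=\frac1m\sum_{j,k}Z_{n,jk}\phi_{jk},\qquad S_n=\frac1{\sqrt n}\sum_{i,\ell}e_{i\ell}w_\ell .$$

Since $EZ_{n,jk}^2=1$, we have $E|Z_{n,jk}|\le1$. By (A4), the series for $W_n$ therefore converges absolutely in $C[0,1]$, almost surely. The estimator $\hat\mu$ is the least squares fit to the averages $(nm)^{-1}\sum_{i,j}Y_{ij\ell}$, so

$$\sqrt n(\hat\mu-\bar\mu)=\sqrt n(\Pi\mu-\mu)+S_n+(\Pi W_n-W_n).\tag{A.2}$$

The following three lemmas treat these terms in order. Assumptions (A1)–(A5) are in force throughout.

**Lemma A.1.** $\sqrt n\,\|\Pi\mu-\mu\|_\infty\to0$.

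**Proof.** Let $T_s$ be the Taylor polynomial of $\mu$ at $s$ of degree $p-1$. Then $\Pi T_s(s)=\mu(s)$ and $|\mu(t)-T_s(t)|\le C|t-s|^p$. By (A.1),

$$|\Pi\mu(s)-\mu(s)|=|\Pi(\mu-T_s)(s)|\le Ch^p=o(n^{-1/2}).\qquad\square$$

**Lemma A.2.** *$\|S_n\|_\infty=o_P(1)$ if and only if (2) holds.*

**Proof.** *Sufficiency.* Let $D$ consist of $p$ equally spaced interior points of each cell, so that $|D|=O(n^\theta)$. On each cell, $S_n$ is a polynomial of degree less than $p$. Lagrange interpolation thus gives $\|S_n\|_\infty\le C\max_{s\in D}|S_n(s)|$.

For fixed $s$, $S_n(s)$ is the sum of the independent centered variables $U_{i\ell}=n^{-1/2}w_\ell(s)e_{i\ell}$. By (A.1) with $q=0$, (A5) and (2),

$$\sum_{i,\ell}EU_{i\ell}^2\le C\delta,\qquad\sum_{i,\ell}E|U_{i\ell}|^3\le Cn^{-1/2},\qquad M_n:=\max_{s\in D}\max_{i,\ell}|U_{i\ell}|=o_P(1).\tag{A.3}$$

Fix $x>0$, and put $\gamma=(\theta+1)x^{-1}\ln n$ and $b=x/\{3(\theta+1)\}$. Then $e^{\gamma x}=n^{\theta+1}$ and $e^{\gamma b}=n^{1/3}$. The variables $U^*_{i\ell}=\min(U_{i\ell},b)$ satisfy $EU_{i\ell}^*\le0$ and $|U_{i\ell}^*|\le|U_{i\ell}|$. By Taylor's formula, $e^u\le1+u+u^2+n^{1/3}|u|^3$ for $u\le\gamma b$. Independence and $1+y\le e^y$ now yield

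$$E\exp\Big(\gamma\sum_{i,\ell}U^*_{i\ell}\Big)\le\exp\big(C\gamma^2\delta+C\gamma^3n^{-1/6}\big)\le2,$$

because $\delta\ln^2n\to0$. Hence $\Pr(\sum U_{i\ell}^*>x)\le2n^{-\theta-1}$, and the same argument applies to $-U_{i\ell}$. On the event $\{M_n\le b\}$, truncation changes nothing. Therefore

$$\Pr\Big\{\max_{s\in D}|S_n(s)|>x\Big\}\le\Pr(M_n>b)+4|D|\,n^{-\theta-1}\to0.$$

*Necessity.* Lévy's inequality [13, Proposition 2.3] states that independent symmetric random vectors $V_1,\dots,V_L$ in a separable Banach space satisfy

$$\Pr\Big(\max_a\|V_a\|>x\Big)\le2\Pr\Big(\Big\|\sum_aV_a\Big\|>x\Big),\qquad x>0.\tag{A.4}$$

Suppose that $\|S_n\|_\infty=o_P(1)$, and let $(e'_{i\ell})$ be an independent copy of $(e_{i\ell})$. Apply (A.4) in $(\mathcal H,\|\cdot\|_\infty)$ to the vectors $n^{-1/2}(e_{i\ell}-e'_{i\ell})w_\ell$, whose sum is $o_P(1)$. Since $\|w_\ell\|_\infty\ge c\delta$, we obtain $\max|e_{i\ell}-e'_{i\ell}|=o_P(\sqrt n/\delta)$.

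Let $(i^*,\ell^*)$ be the first index that maximizes $|e_{i\ell}|$. It is independent of the copy, so $E(e'_{i^*\ell^*})^2\le C$. Thus

$$\max|e_{i\ell}|\le\max|e_{i\ell}-e'_{i\ell}|+|e'_{i^*\ell^*}|=o_P(\sqrt n/\delta),$$

which is (2). $\square$

**Lemma A.3.** *One has $E\|\Pi W_n-W_n\|_\infty\to0$. Moreover, $W_n$ converges in distribution in $C[0,1]$ to a centered Gaussian process $W$ with covariance $\bar G$.*

**Proof.** Since $\sum_\ell w_\ell=1$, (A.1) with $q=\nu$ and with $q=0$ gives

$$\|\Pi\phi_{jk}-\phi_{jk}\|_\infty\le C\min\{h^\nu\|\phi_{jk}\|_{0,\nu},\ \|\phi_{jk}\|_\infty\}.$$

By dominated convergence,

$$E\|\Pi W_n-W_n\|_\infty\le\frac1m\sum_{j,k}\|\Pi\phi_{jk}-\phi_{jk}\|_\infty\to0.$$

Let $(Z_{jk})$ be a centered Gaussian array with the covariances of $(\xi_{1jk})$, and set $W=m^{-1}\sum_{j,k}Z_{jk}\phi_{jk}$. This series also converges absolutely in $C[0,1]$. It defines a Gaussian process with the continuous covariance $\bar G$.

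Dropping the terms with $k>K$ changes each of $W_n$ and $W$ by at most

$$d_K=\frac1m\sum_j\sum_{k>K}\|\phi_{jk}\|_\infty$$

in expected norm. For fixed $K$, the truncated $W_n$ converges in distribution to the truncated $W$, by the multivariate central limit theorem. Hence every bounded 1-Lipschitz function $F$ on $C[0,1]$ satisfies

$$\limsup_n|EF(W_n)-EF(W)|\le2d_K.$$

Letting $K\to\infty$ finishes the proof. $\square$

**Proof of Theorem 1.** By (A4), $\bar G(s,s)\ge C_G$. Lemma A.3 then shows that $W_n(s)\bar G(s,s)^{-1/2}$ converges in distribution to $\zeta$ in $C[0,1]$. The law of $\|\zeta\|_\infty$ has no atoms by Lemma A.5, so (i) follows by continuous mapping. Part (ii) follows from (A.2) and Lemmas A.1–A.3.

For (iii), Markov's inequality gives, for each $x>0$,

$$\Pr\Big(\max_{i,\ell}|e_{i\ell}|>\frac{x\sqrt n}{\delta}\Big)\le CnN\Big(\frac{\delta}{x\sqrt n}\Big)^{\eta_2}=Cx^{-\eta_2}\,\frac{N_\mu+1}{n^{\eta_2/2-1}}\,\delta^{\eta_2-1}.$$

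This tends to zero if $N_\mu=O(n^{\eta_2/2-1})$. The two special cases follow from $\eta_2>4$ and from $N_\mu\le N=O(n^\theta)$. $\square$

**Proof of Corollaries 1 and 2.** Under (2), $\sqrt n(\hat\mu-\mu)=W_n+o_P(1)$ uniformly. Corollary 1 follows as in part (i). For two samples, the estimation error of the difference, multiplied by $\sqrt{n_1}$, equals

$$W^{(1)}_{n_1}-(n_1/n_2)^{1/2}W^{(2)}_{n_2}+o_P(1).$$

By independence and Lemma A.3, its limit is a continuous centered Gaussian process with covariance $G^*$. Lemma A.5 applies again. $\square$

**Proof of Proposition 1.** Take $m=\kappa=1$, $\mu=0$, $\phi_{11}=1$ and standard normal scores. Let the errors be iid and symmetric, with $\Pr(|e_{i\ell}|>y)=y^{-5}$ for $y\ge1$. Let $N=n^4$ and $N_\mu=\lfloor n^{15/4}\rfloor$. Then (A1)–(A5) hold with $\theta=4$ and $\eta_2=9/2$.

There are $n^5$ errors, and $\sqrt n/\delta\sim n^{3/4}$. For every $x>0$,

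$$\Pr\big(\max|e_{i\ell}|\le xn^{3/4}\big)=\big(1-x^{-5}n^{-15/4}\big)^{n^5}\to0,$$

so (2) fails. The errors are symmetric, so (A.4) and (A.1) give $\liminf_n\Pr(\|S_n\|_\infty>x)\ge1/2$ for every $x>0$. By Lemmas A.1 and A.3, $\|\sqrt n(\hat\mu-\mu)-S_n\|_\infty=O_P(1)$. Letting $x\to\infty$ proves the bound on the coverage. $\square$

**Remark.** The sufficiency argument uses only (A.3), so it also applies when the errors of one subject are merely uncorrelated across grid points. In that case use the independent summands $U_i=n^{-1/2}\sum_\ell w_\ell(s)e_{i\ell}$. Then $\sum_iEU_i^2\le C\delta$, and Minkowski's inequality gives $E|U_i|^r\le Cn^{-r/2}$ for $1\le r\le\eta_2$. A union bound verifies (A.3), and hence $\sqrt n\|\hat\mu-\bar\mu\|_\infty=o_P(1)$, provided that $N_\mu=o(n^{\eta_2/2-1})$.

### A.3. Technical lemmas

The fit $\Pi f$ does not depend on the basis of $\mathcal H$. We use the B-splines $B_J$, $1-p\le J\le N_\mu$, on the uniform knot sequence $h\mathbb Z$, restricted to $[0,1]$, and collect them in a vector $\mathbf B(s)$. They have the following basic properties [6].

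- They are nonnegative and sum to one, and $B_J$ vanishes outside $[Jh,(J+p)h]$.
- On the $a$th cell, $0\le a\le N_\mu$, only $B_{a-p+1},\dots,B_a$ are active. There they equal $\mathbf g(s/h-a)$, where $\mathbf g$ is a fixed vector of $p$ linearly independent polynomials.

Each knot is assigned to one adjacent cell. These properties imply $1/p\le\|\mathbf B(s)\|_2^2\le1$.

**Lemma A.4.** *If $\delta$ is small enough, then $\Pi$ is well defined,*

$$|w_\ell(s)|\le C\delta\,e^{-c|s-\ell/N|/h},\qquad w_\ell(\ell/N)\ge c\delta,\tag{A.5}$$

*and (A.1) holds.*

**Proof.** Let $\mathbf V=\delta\sum_\ell\mathbf B(\ell/N)\mathbf B(\ell/N)^\top$. The grid points of one cell contribute a $p\times p$ block to $\mathbf V$. This block is a Riemann sum of mesh $\delta$ for the positive definite matrix $\int_0^1\mathbf g\mathbf g^\top$, and differs from it by $O(\delta)$ uniformly over cells. Each $B_J$ is active on at least one and at most $p$ cells. Summing the quadratic forms of the blocks shows that the eigenvalues of $\mathbf V$ lie in a fixed interval $[c_0,C_0]$, with $0<c_0<C_0$.

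The normal equations now give

$$w_\ell(s)=\delta\,\mathbf B(s)^\top\mathbf V^{-1}\mathbf B(\ell/N).$$

In particular, $w_\ell(\ell/N)\ge\delta/(pC_0)$.

The matrix $\mathbf A=\mathbf I-\mathbf V/C_0$ has spectral norm at most $\rho=1-c_0/C_0<1$, and $\mathbf V^{-1}=C_0^{-1}\sum_{r\ge0}\mathbf A^r$. Its entries $A_{JJ'}$ vanish when $|J-J'|\ge p$. Hence $\mathbf B(s)^\top\mathbf A^r\mathbf B(t)$ is zero unless $|s-t|\le(r+1)ph$, and its absolute value is always at most $\rho^r$. Summing over $r$,

$$|\mathbf B(s)^\top\mathbf V^{-1}\mathbf B(t)|\le\frac{\rho^{\,|s-t|/(ph)-1}}{C_0(1-\rho)}.$$

This proves (A.5), and with it the first part of (A.1).

For each integer $a\ge0$, at most $4/\delta$ grid points satisfy $a\le|s-\ell/N|/h<a+1$. The sum in (A.1) is therefore at most

$$Ch^q\sum_{a\ge0}(a+1)^qe^{-ca}\le Ch^q.\qquad\square$$

**Lemma A.5.** *Let $\zeta$ be a centered Gaussian process on $[0,1]$ with continuous paths, continuous covariance $R$ and unit variance. Then the law of $\|\zeta\|_\infty$ has no atoms.*

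**Proof.** Cover $[0,1]$ by finitely many closed intervals $I$ such that $R\ge1/2$ on $I\times I$. Fix such an interval and a point $t\in I$. The process $\zeta^\circ(s)=\zeta(s)-R(s,t)\zeta(t)$ is independent of the standard normal variable $\zeta(t)$. Given $\zeta^\circ$, the map

$$z\mapsto\max_{s\in I}\{\zeta^\circ(s)+R(s,t)z\}$$

is strictly increasing. Hence $\max_I\zeta$ has no atoms, and by symmetry neither has $\max_I(-\zeta)$. The norm $\|\zeta\|_\infty$ always equals one of these finitely many maxima. $\square$
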